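# The Minimax Regret of Branching Bandits at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branching bandits model sequential decisions in which working on one option creates new ones, as in tree search, nested inspection and queues with feedback. When the dynamics are known, an index rule is optimal. Much less is understood about the cost of learning them. We show that, with $N$ types of arms and $K$ episodes, the minimax regret is $\min\{K,\sqrt{NK}\}$ up to a single logarithmic factor, and $1/(1-\beta)$ times this quantity under a discount factor $\beta$. The offspring distributions are arbitrary, the number of children is unrestricted, and there is no burn-in period. The rate is attained by a deterministic polynomial-time index algorithm. The proof writes the optimal value as an expected maximum and adapts, one threshold at a time, the compression and variance arguments recently developed for max@$k$ reinforcement learning.

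## 1 Introduction

In many sequential tasks, working on one option creates further options. Expanding a partial proof yields new partial proofs, opening a box unlocks other boxes, and customers arrive while another is being served. The classical model for this is the *branching bandit* (Whittle, 1981; Weiss, 1988). Each arm has one of $N$ types, and an activated arm is replaced by a random collection of new arms. The model contains the Markovian bandit of Gittins (1979), where every arm has exactly one child. Its undiscounted form contains Pandora's box (Weitzman, 1979) and tree-structured extensions of it (Keller and Oldale, 2003; Boodaghians et al., 2020; see also Zhang, 2026). Although the state space is infinite, it is optimal to give every type an index and to activate an arm of largest index.

The indices depend on the dynamics, and we know of no regret bound for learning them in a general branching bandit. The closest work treats the one-child case. For $n$ arms with $S$ states each and $H=1/(1-\beta)$, Gast, Gaujal and Khun (2022) prove regret $\widetilde O(H^{3/2}S\sqrt{nK})$ when $K\ge nSH$. Their efficient algorithm with a worst-case guarantee pays another factor $H$. Their lower bound is $\Omega(\sqrt{HnSK})$, and they leave the gap open. Branching adds a difficulty of a different kind. The law of a type becomes an arbitrary distribution over multisets, with correlated siblings, and it cannot be estimated in total variation at any uniform rate.

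In this paper we determine the minimax regret of branching bandits for every number of episodes. Our contributions are the following.

1. In Section 3.1 we put the classical index theorem in a form suited to learning. The optimal value is approximated by an expected maximum, and each threshold of this maximum solves a monotone equation in $N$ variables.
2. In Section 3.2 we bound the loss of an index rule computed from inexact estimates. The bound holds whatever the size of the population or of the offspring.
3. In Section 4.2 we prove the lower bound $\Omega(H\min\{K,\sqrt{NK}\})$ for the discounted problem. It holds already for Markovian bandits, where it improves the known bound by a factor $\sqrt H$.
4. In Section 4.3 we give an efficient algorithm that matches the lower bound up to a factor $O(\log(2NKH))$ for all $K$. The same result, without the leading factor $H$, holds for undiscounted search.

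Our starting point is the analysis of max@$k$ reinforcement learning by Poiani, Bernasconi and Celli (2026). Their agent makes several rollouts in one unknown MDP and is scored by the best. They show that past rollouts matter only through a single number, place this number on a grid, and bound the total variance of the value function by a telescoping argument. We treat the arms waiting in the population as they treat past rollouts. One of their steps does not transfer: they control data-dependent value functions through the $\ell_1$ error of the kernel, which costs a term quadratic in the number of states. We replace this step by a comparison with a fictitious learner that sees a random half of the data. This handles arbitrary offspring laws and also removes the burn-in.

**Additional Related Works.** The product formula for the value of a bandit is due to Whittle (1980, 1981). Its reading as an expected maximum is familiar from Kleinberg, Waggoner and Weyl (2016), and our verification argument is a form of the duality in Bertsimas and Niño-Mora (1996). For Pandora's box without offspring, Liu et al. (2025) obtain regret $\widetilde O(\sqrt{NK})$. Agarwal et al. (2023) and Hu and Ghuge (2026) study probing problems over a fixed set of independent items. In the branching reinforcement learning of Du and Chen (2022), all triggered children are played, so there is no choice of which one to pursue.

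Several of our tools come from tabular reinforcement learning. These are total variance bounds (Azar et al., 2013), monotone bonuses with doubling batches (Zhang et al., 2021), leave-one-out analysis (Agarwal et al., 2020), and union bounds over visit profiles (Zhang et al., 2024). The last work removes the burn-in for time-inhomogeneous MDPs, where different steps use independent data. That independence fails here, since a type can be its own descendant. For the related burn-in question in time-homogeneous MDPs, see Zhou et al. (2026). Our half-sample argument descends from symmetrization (Vapnik and Chervonenkis, 1971) and is close in spirit to Blanc (2023).

## 2 Preliminaries

**The Search Process.** Let $\mathcal S$ be a set of $N$ types. A *population* is a finite multiset of types, whose members are called arms. An *outcome* is a triple $\omega=(c,z,y)$ consisting of a cost $c\in[0,1]$, a prize $z\in[0,1]$ and a population $y$ of children. Each type $s$ has an arbitrary outcome law $\nu_s$.

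The state $(x,m)$ records the current population and the best prize so far, initially $m=0$. At each step the agent either stops or activates an arm $s\in x$. In the second case it draws a fresh outcome from $\nu_s$, pays $c$, and moves to $(x-s+y,\max\{m,z\})$. It must stop if $x$ is empty or $m=1$. Its payoff is the final value of $m$ minus the total cost. We write $v^\pi(x)$ for the expected payoff of a policy $\pi$, and $v^\star(x)\in[0,1]$ for the supremum over history-dependent policies.

Given $H\ge1$, a population is *admissible* if every policy started from it makes at most $H$ activations in expectation. A remark in Section 4.3 shows how to dispense with this assumption.

**The Discounted Process.** Here an activation returns a reward $R\in[0,1]$ and children $y$, with an arbitrary joint law. After each activation, an independent coin ends the episode with probability $1-\beta=1/H$. The episode also ends if no arm is left. The value $V^\pi(x)$ is the expected total reward, and $V^\star$ is its supremum. A Markovian bandit with $n$ arms of $S$ states is the case $N=nS$, $|y|=1$.

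This process reduces to search. Report the outcome $(1-R,1,\emptyset)$ when the coin ends the episode, and $(0,0,y)$ otherwise. Every population is then admissible. The two problems are the same MDP, except that expected one-step payoffs are divided by $H$. Stopping never helps, because rewards are nonnegative. Hence $V^\star=Hv^\star$, and a search policy $\pi$ earns at least $Hv^\pi$ in the discounted process, however it continues after it would have stopped.

**Notation.** A *test function* is a measurable map $f$ from outcomes to $[0,1]$. We write $\mu f$ and $\mathrm{sd}_\mu(f)$ for its mean and standard deviation under $\mu$. The mean cost of type $s$ is $c_s$. Products over a population count multiplicities, and a maximum over an empty set is $0$.

## 3 Planning

Section 3.1 describes the optimal value through one equation per threshold. Section 3.2 shows how errors in these equations affect the resulting policy.

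### 3.1 On the Value Function

**Mean Offspring Counts Are Not Enough.** Consider two types with cost $0.6$ and no prize. The first always produces one child, which gives prize $1$ at no cost. The second produces two such children with probability $1/2$, and none otherwise. Their mean offspring counts agree, but their values are $0.4$ and $0$. The value therefore depends on the joint law of the children.

**The Population Can Be Compressed.** Fix a number $J$ of thresholds. For $j\in[J]$ and $u\in[0,1]^{\mathcal S}$, define

$$U_{j,u}(x,m)=1-\mathbb 1\{\lceil Jm\rceil<j\}\prod_{s\in x}(1-u(s)),\qquad f_{j,u}(c,z,y)=U_{j,u}(y,z).$$

Suppose each arm of type $s$ clears threshold $j$ independently with probability $u(s)$. Then $U_{j,u}(x,m)$ is the probability that the current prize or some arm clears it.

An *evaluator* $B$ assigns to each type $s$ a monotone map $B_s$ from test functions to $[0,1]$. The true evaluator, denoted by $\nu$, is $f\mapsto\nu_sf$. An *index vector* is a map $g:\mathcal S\to\{0,\dots,J\}$. For a pair $(B,g)$ and $j\in[J]$, let $u_j$ be the greatest solution of

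$$u(s)=\mathbb 1\{g(s)\ge j\}\,B_s(f_{j,u}),\qquad s\in\mathcal S.\tag{1}$$

It exists by the theorem of Tarski (1955): a monotone map $T$ of $[0,1]^{\mathcal S}$ into itself has a greatest fixed point, and this point dominates every $u$ with $u\le T(u)$.

The *test functions of* $(B,g)$ are $f_0=1-c$ and $f_j=f_{j,u_j}$ for $j\in[J]$. Its *potential* is

$$\Phi_{B,g}(x,m)=\frac1J\sum_{j=1}^J U_{j,u_j}(x,m).$$

This is the expected maximum of the rounded prize and of independent scores, one per arm. From the viewpoint of a given arm, all the others are thus summarized by a single random number on a grid.

We say that $B$ *supports* $g$ if, for every $s$ with $g(s)\ge1$,

$$\frac1J\sum_{j\ge g(s)}B_s(f_j)\ \ge\ 1-B_s(f_0).\tag{2}$$

As in Weitzman's rule, the estimated gain above the index must cover the estimated cost.

**Proposition 1 (Expected-Maximum Bound).** *There is an index vector $g^\star$, supported by $\nu$, such that $v^\star(x)\le\Phi_{\nu,g^\star}(x,0)$ for every admissible $x$.*

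### 3.2 Planning with an Inexact Evaluator

A policy *follows* $g$ if it only activates arms of largest index in the current population, and only when that index exceeds $\lceil Jm\rceil$. It stops *early* if it stops while such an arm is available.

**Theorem 1 (Loss of an Index Rule).** *Let $B$ support $g$, with test functions $f_0,\dots,f_J$. Suppose that numbers $e_j(s)\ge0$ satisfy*

$$B_s(f_j)-\nu_sf_j\le e_j(s)\,\mathrm{sd}_{\nu_s}(f_j)+e_j(s)^2\qquad(s\in\mathcal S,\ 0\le j\le J).\tag{3}$$

*Let $\pi$ follow $g$ from an admissible $x$, activating types $s_1,\dots,s_\tau$. Put*

$$\gamma_j=\mathbb E\sum_{t\le\tau}e_j(s_t)^2,\qquad \gamma=\gamma_0+\frac1J\sum_{j=1}^J\gamma_j.$$

*Then*

$$\Phi_{B,g}(x,0)-v^\pi(x)\le5\sqrt\gamma+8\gamma+\frac{4H}J+2\,\mathbb P(\pi\text{ stops early}).$$

With $B=\nu$, Proposition 1 and Theorem 1 recover the classical index theorem up to an error $4H/J$. For other evaluators, errors along an episode add up in squares. The reason is that, for each threshold, $U_{j,u_j}$ is nearly a submartingale with values in $[0,1]$, so its total variance is controlled however many arms take part. The potential need not be the value of any actual bandit.

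## 4 Learning

Section 4.1 defines the regret. Section 4.2 gives the lower bound, and Section 4.3 gives the algorithm and its guarantee.

### 4.1 Regret Framework

The learner knows $\mathcal S$, $H$ and $K$, but not the laws $\nu_s$. Episode $k$ starts from an admissible population $x_k$, which an adversary may choose as a function of the past. The learner runs a policy $\pi_k$ and observes the outcomes of the arms it activates. Its regret is

$$\mathrm{Reg}_K=\mathbb E\sum_{k=1}^K\big(v^\star(x_k)-v^{\pi_k}(x_k)\big).$$

The discounted regret is defined with $V$ in place of $v$, as in Gast et al. (2022). By Section 2, a search learner with regret at most $\rho$ yields a discounted learner with regret at most $H\rho$. Whenever the search learner stops, the discounted one keeps playing and ignores the further observations.

### 4.2 Lower Bound

**Theorem 2 (Lower Bound).** *Let $n,S\ge2$, $K\ge1$ and $\beta\in[0,1)$. For every learner there is a Markovian bandit with $n$ arms of $S$ states, and i.i.d. initial states, on which the discounted regret is*

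$$\Omega\big(H\min\{K,\sqrt{nSK}\}\big).$$

*Consequently, for $N\ge4$, the minimax regret is $\Omega(H\min\{K,\sqrt{NK}\})$ in the discounted process and $\Omega(\min\{K,\sqrt{NK}\})$ in the search process.*

**The Linear Dependence on $H$.** As in Jaksch et al. (2010) and Poiani et al. (2026), we make success rare. An activation reaches a permanently rewarding state with probability of order $1/H$. An entire episode then carries about as much information as one coin toss, while the stake is of order $H$.

### 4.3 Algorithm

Set

$$\Lambda=\lceil\log_2(2K^2H)\rceil,\quad J=2^\Lambda,\quad L=\log\big(8NK\Lambda(J+1)\big),\quad \epsilon_\ell=6\sqrt{L2^{-\ell}}.$$

Thus $\Lambda\le2L$ and $L=O(\log(2NKH))$. Split the successive outcomes of each type $s$ into *blocks* of sizes $2,4,8,\dots$. Let $\hat\nu_{s,\ell}$ be the empirical law of the block of size $2^\ell$, and let $\hat\nu_{s,0}$ be any fixed point mass. Our optimistic estimate is

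$$\mathsf B_\epsilon(\mu,f)=\min\Big\{1,\ \frac1J\Big\lceil J\Big(\mu f+2\epsilon\sqrt{\mathrm{sd}_\mu(f)^2+4\epsilon^2}\Big)\Big\rceil\Big\}.$$

The algorithm stores an index vector $g$, initially equal to $J$ everywhere, and the number $\ell(s)$ of completed blocks of each type. In each episode it does the following.

1. Set $B_s=\mathsf B_{\epsilon_{\ell(s)}}(\hat\nu_{s,\ell(s)},\cdot)$ for every $s$.
2. While (2) fails for some $s$ with $g(s)\ge1$, decrease $g(s)$ by one and solve (1) again.
3. Follow $g$. Stop early only when an activation completes a block.

Indices are never increased. If $K\le NL^2$, or once some $\ell(s)$ reaches $\Lambda$, the algorithm *gives up*: it stops immediately in all remaining episodes.

**Theorem 3 (Upper Bound).** *For arbitrary outcome laws and all $N,K,H\ge1$, the algorithm satisfies*

$$\mathrm{Reg}_K=O\big(\min\{K,\ L\sqrt{NK}\}\big).$$

*In the discounted process its regret is $O(H\min\{K,L\sqrt{NK}\})$. The constants are absolute. The number of arithmetic operations is polynomial in $N$, $K$, $H$ and the total size of the observed populations.*

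**Results.** Theorems 2 and 3 match up to a factor $O(L)$ for every $K$. We do not know whether this factor is necessary. Up to it, learning a branching search problem is no harder than learning an $N$-armed bandit, although each type has infinitely many unknown parameters.

For Markovian bandits the minimax regret is $\widetilde\Theta(H\min\{K,\sqrt{nSK}\})$, which closes the gap of Gast et al. (2022) over the whole range of $K$. If all arms are known to share one chain, then $N=S$ and the upper bound does not depend on $n$.

**Remark on Admissibility.** Without admissibility, the same bound holds against all policies that make at most $H$ activations in expectation. Before each activation, toss a coin of bias $1/(KH)$. On heads, stop and report the fictitious outcome $(1,1,\emptyset)$ to the algorithm. In the simulated problem every population is admissible with parameter $KH$. The real payoff is at least the simulated one, and the coin lowers the value of each comparator by at most $1/K$. So the regret grows by at most $1$, and $L$ by a constant factor.

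**Technical Remarks.** To apply Theorem 1 we need concentration for the test functions $f_j$, which depend on the data. A union bound over all vectors $u$ would cost a factor $N$ for each type. Instead, we show that the indices are also supported by a more optimistic evaluator built from a random half of each block. This evaluator appears only in the analysis.

On its test functions, the two halves of a block agree by a leave-one-out argument. The unused half agrees with the truth by a union bound over the possible histories of the algorithm. Since indices only decrease and block counts only increase, the history relevant to one threshold is described by $O(NL^2)$ bits. We pay this amount once in total, rather than once per type.

## A Proofs of Section 3: Planning

### A.1 Proof of Proposition 1

**Lemma 1 (Comparison).** *Let $f_j$ and $f'_j$ be the test functions of $(B,g)$ and $(B',g')$. Suppose that $g'\ge g$ and that $B'_s(f_j)\ge B_s(f_j)$ for all $s$ and $0\le j\le J$. Then $B'_s(f'_j)\ge B_s(f_j)$ for all such $s,j$, and $\Phi_{B',g'}\ge\Phi_{B,g}$.*

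*Proof.* For $j\ge1$, the assumptions give $u_j(s)\le\mathbb 1\{g'(s)\ge j\}B'_s(f_{j,u_j})$. Tarski's theorem yields $u'_j\ge u_j$. Hence $f'_j\ge f_j$ and $\Phi_{B',g'}\ge\Phi_{B,g}$. Also $f'_0=f_0$. By monotonicity, $B'_s(f'_j)\ge B'_s(f_j)\ge B_s(f_j)$. ∎

Fix a pair $(B,g)$ with potential $\Phi$, and any policy $\pi$ started from an admissible $x$. Let $(X_t,m_t)$ be the state before activation $t$, and let $\omega_t$ be the outcome of that activation. Put

$$U_{j,t}=U_{j,u_j}(X_t,m_t),\qquad G_{j,t}=1-U_{j,u_j}(X_t-s_t,m_t)\in[0,1].$$

Let $\mathbb E_t$ denote expectation given the history up to the choice of $s_t$. The product form gives $1-U_{j,t}=G_{j,t}(1-u_j(s_t))$ and $1-U_{j,t+1}=G_{j,t}(1-f_j(\omega_t))$. Therefore

$$U_{j,t}-\mathbb E_tU_{j,t+1}=G_{j,t}\big(u_j(s_t)-\nu_{s_t}f_j\big),\qquad \mathrm{Var}_t(U_{j,t+1})=G_{j,t}^2\,\mathrm{sd}_{\nu_{s_t}}(f_j)^2.\tag{4}$$

Sums over $t$ run from $1$ to $\tau$. Their terms are bounded and $\mathbb E\tau\le H$, so inside an expectation we may replace each term by its conditional expectation.

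**Lemma 2 (Value Difference).** *It holds that*

$$\Phi(x,0)-v^\pi(x)=\mathbb E\big[\Phi(X_{\tau+1},m_{\tau+1})-m_{\tau+1}\big]+\mathbb E\sum_t\Big[c_{s_t}+\frac1J\sum_{j=1}^JG_{j,t}\big(u_j(s_t)-\nu_{s_t}f_j\big)\Big].$$

*Proof.* Sum the first identity in (4) over $t$, take expectations and average over $j$. The left side telescopes to $\Phi(x,0)-\mathbb E\Phi(X_{\tau+1},m_{\tau+1})$. Now use $v^\pi(x)=\mathbb Em_{\tau+1}-\mathbb E\sum_tc_{s_t}$. ∎

*Proof of Proposition 1.* Call $g$ *feasible* if the test functions of $(\nu,g)$ satisfy $\frac1J\sum_{j>g(s)}\nu_sf_j\le c_s$ for every $s$. The vector $g\equiv J$ is feasible. Let $g^\star$ be a minimal feasible vector, with test functions $f^\star_j$.

Suppose that (2) fails at some $s$ with $g^\star(s)\ge1$, so that $\frac1J\sum_{j\ge g^\star(s)}\nu_sf^\star_j<c_s$. By Lemma 1, decreasing $g^\star(s)$ by one increases none of the numbers $\nu_{s'}f_j$. The new vector is therefore feasible, contradicting minimality. Thus $\nu$ supports $g^\star$.

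Apply Lemma 2 to $(\nu,g^\star)$ and any $\pi$. The first term is nonnegative, because $\Phi(\cdot,m)\ge\lceil Jm\rceil/J\ge m$. By (1), the $t$-th summand equals

$$c_{s_t}-\frac1J\sum_{j>g^\star(s_t)}G_{j,t}\,\nu_{s_t}f^\star_j,$$

which is nonnegative by feasibility. Hence $v^\pi(x)\le\Phi_{\nu,g^\star}(x,0)$. ∎

### A.2 Proof of Theorem 1

For $j\in[J]$, define

$$b_{j,t}=G_{j,t}\big(e_j(s_t)\,\mathrm{sd}_{\nu_{s_t}}(f_j)+e_j(s_t)^2\big),\qquad E_j=\mathbb E\sum_tb_{j,t}.$$

The next lemma is the counterpart, for a single threshold, of the variance lemma of Poiani et al. (2026).

**Lemma 3 (Variance at One Threshold).** *It holds that $E_j\le2\sqrt{\gamma_j}+4\gamma_j$.*

*Proof.* By (1), $u_j(s)\le B_s(f_j)$. So (3) and (4) give $U_{j,t}-\mathbb E_tU_{j,t+1}\le b_{j,t}$. For $a,a'\in[0,1]$ we have $a^2-a'^2\le2\max\{a-a',0\}$. It follows that

$$\mathrm{Var}_t(U_{j,t+1})\le\mathbb E_tU_{j,t+1}^2-U_{j,t}^2+2b_{j,t}.$$

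Telescoping gives $\mathbb E\sum_t\mathrm{Var}_t(U_{j,t+1})\le1+2E_j$. By (4) and the Cauchy–Schwarz inequality,

$$E_j\le\sqrt{\gamma_j(1+2E_j)}+\gamma_j\le\sqrt{\gamma_j}+\tfrac12E_j+2\gamma_j.$$

Since $E_j$ is finite, rearranging proves the claim. ∎

*Proof of Theorem 1.* Let $D=\Phi(x,0)-v^\pi(x)$, which we may assume nonnegative. We bound the terms of Lemma 2.

At a stop that is not early, every arm has index at most $\lceil Jm\rceil$. By (1), the potential there equals $\lceil Jm\rceil/J$. The first term is thus at most $1/J+\mathbb P(\text{early})$.

Consider an activation of $s=s_t$. For $j>g(s)$, every arm has index below $j$ and $\lceil Jm_t\rceil<j$, so $G_{j,t}=1$. The summand therefore equals

$$c_s-\frac1J\sum_{j>g(s)}B_s(f_j)+\frac1J\sum_{j=1}^JG_{j,t}\big(B_s(f_j)-\nu_sf_j\big).$$

Here $g(s)\ge1$, so (2) applies. Using also (3), $B_s\le1$ and $c_s=1-\nu_sf_0$, the summand is at most

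$$\frac1J+e_0(s)\,\mathrm{sd}_{\nu_s}(f_0)+e_0(s)^2+\frac1J\sum_{j=1}^Jb_{j,t}.$$

Since costs lie in $[0,1]$, we have $\mathrm{sd}_{\nu_s}(f_0)^2\le c_s$. Moreover $\mathbb E\sum_tc_{s_t}\le1-v^\pi(x)\le1+D$. The terms involving $e_0$ hence contribute at most

$$\sqrt{\gamma_0(1+D)}+\gamma_0\le\sqrt{\gamma_0}+\tfrac12D+\tfrac32\gamma_0.$$

Lemma 3 and Jensen's inequality now give

$$\tfrac12D\le\mathbb P(\text{early})+\frac{H+1}J+\sqrt{\gamma_0}+\tfrac32\gamma_0+2\sqrt{\gamma-\gamma_0}+4(\gamma-\gamma_0).$$

The theorem follows from $\sqrt{\gamma_0}+2\sqrt{\gamma-\gamma_0}\le\sqrt{5\gamma}$ and $H\ge1$. ∎

## B Proofs of Section 4: Learning

### B.1 Proof of Theorem 2

We construct the instances, bound the loss from one wrong activation, show that there are many activations, and conclude by a change of measure.

**Step 1: Instances.** Put

$$M=\max\{1,\min\{S-1,\lfloor K/64\rfloor\}\},\quad T=\Big\lceil\frac{HK}{48M}\Big\rceil,\quad \alpha=\min\Big\{1,\sqrt{\frac{nH}{32T}}\Big\}.$$

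Let $p=1/(4H)$ and $p'=(1+\alpha)p$. Each arm has states $1,\dots,S-1$ and an absorbing state $\star$ with reward $1$. In every episode, all arms start in the same state $w$, drawn uniformly from $[M]$. The states above $M$ are never reached.

An instance is given by $a\in\{0,\dots,n\}^M$. For arm $i$ in state $w$, let $q=p'$ if $a_w=i$, and $q=p$ otherwise. When activated, the arm pays a Bernoulli($q$) reward. Independently, it moves to $\star$ with probability $q$ and otherwise stays in $w$.

**Step 2: Loss per Activation.** Suppose $a_w\ne0$, and call an activation of an arm $i\ne a_w$ in state $w$ *wrong*. The regret is the expected sum of the Bellman gaps of all activations.

If some arm is at $\star$, the optimal value is $H$, and a wrong activation has gap $1-p\ge1/2$. Otherwise the optimal value $V$ solves

$$V=\max_{q\in\{p,p'\}}\{\beta V+q(H-\beta V)\},$$

where we used $1+\beta H=H$. This gives $V\le p'H^2\le H/2$. The gap of a wrong activation is then $\alpha p(H-\beta V)\ge\alpha/8$. In both cases the gap is at least $\alpha/8$.

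**Step 3: Number of Activations.** Fix $w$ and the other coordinates of $a$, and let $\mathbb P_i$ be the law of the run when $a_w=i$. We show that, with probability at least $7/8$, there are at least $T$ activations in state $w$.

With probability at least $15/16$, at least $K/(2M)$ episodes start in $w$. This is trivial for $M=1$, and otherwise follows from Chebyshev's inequality and $K/M\ge64$.

Call an activation in state $w$ *decisive* if it ends the episode or moves the arm to $\star$. Every episode that starts in $w$ contains one. Each activation is decisive with conditional probability at most $3/(2H)$. So the first $T-1$ activations in state $w$ contain at most $K/(32M)$ decisive ones in expectation. By Markov's inequality, they contain at least $K/(2M)$ with probability at most $1/16$. The claim follows.

**Step 4: Change of Measure.** Let $T_i$ count the activations of arm $i$ among the first $T$ activations in state $w$. Stop the history after the $T$-th of these activations, or at the end of the run. For this history, the chain rule gives

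$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)=2\,\mathrm{kl}(p,p')\,\mathbb E_0T_i\le\frac{2(\alpha p)^2}{p'(1-p')}\,\mathbb E_0T_i\le\frac{\alpha^2}H\,\mathbb E_0T_i,$$

where $\mathrm{kl}$ is the Bernoulli divergence. Since $\sum_iT_i\le T$, Pinsker's and Jensen's inequalities yield

$$\frac1n\sum_{i=1}^n\mathbb E_iT_i\le\frac Tn+T\alpha\sqrt{\frac T{2nH}}\le\frac{5T}8.$$

By Step 3, for $a$ uniform on $[n]^M$ there are at least $T/4$ wrong activations in each state $w$ in expectation. Some instance therefore has regret at least

$$\frac{\alpha MT}{32}\ge\frac H{32}\min\Big\{\frac K{48},\sqrt{\frac{nMK}{1536}}\Big\}.$$

The first claim follows because $M\ge\min\{S/2,K/128\}$. For $N$ types, take $S=2$ and $n=\lfloor N/2\rfloor$. The bound for the search process follows from the reduction in Section 4.1. ∎

### B.2 Proof of Theorem 3

**Proof Roadmap.** Lemma 4 shows that the potential of the algorithm dominates $v^\star$. Lemma 5 replaces the evaluator by one built from half of the data. Lemma 6 bounds the total error of the new evaluator, and Theorem 1 converts this error into regret. We use the distance $\mathsf d_f$ and the function $\psi_\epsilon$ defined in Appendix C.

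Draw in advance an independent i.i.d. sequence of outcomes for each type, and let the $i$-th activation of that type reveal its $i$-th element. This does not change the law of the run, and it defines every block whether or not the block is completed.

Let $\ell_k$, $B^k$ and $g_k$ be the block counts, evaluator and index vector after step 2 of episode $k$. Once the algorithm gives up, they keep their last values. The earlier episodes are called *active*.

#### B.2.1 Optimism and Half Samples

**Lemma 4 (Optimism).** *With probability at least $1-1/(2K)$, we have $v^\star(x_k)\le\Phi_{B^k,g_k}(x_k,0)$ in every active episode.*

*Proof.* The functions $f^\star_0,\dots,f^\star_J$ are deterministic. By Lemma 8, with probability at least $1-4N\Lambda(J+1)e^{-L}=1-1/(2K)$,

$$\mathsf d_{f^\star_j}(\hat\nu_{s,\ell},\nu_s)\le\epsilon_\ell\qquad\text{for all }s,\ j\text{ and }\ell\le\Lambda.$$

For $\ell=0$ this holds because $\mathsf d_f\le1$. On this event, Lemmas 7 and 9 give $B^k_s(f^\star_j)\ge\nu_sf^\star_j$ for all $k,s,j$.

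We show by induction that $g\ge g^\star$ throughout the run. This is true initially. While it holds, Lemma 1 shows that the current test functions satisfy $B^k_s(f_j)\ge\nu_sf^\star_j$ for $0\le j\le J$. Since $\nu$ supports $g^\star$, a type with $g(s)=g^\star(s)\ge1$ satisfies (2), and its index is not decreased. An index equal to $0$ is never decreased either. So $g_k\ge g^\star$, and the claim follows from Lemma 1 and Proposition 1. ∎

Divide every block into consecutive pairs. A *selector* $\sigma$ chooses one member of each pair in every block $(s,\ell)$ with $1\le\ell\le\Lambda$, and $\bar\sigma$ chooses the other member. Let $\hat\nu^\sigma_{s,\ell}$ be the empirical law of the chosen half, with $\hat\nu^\sigma_{s,0}=\hat\nu_{s,0}$.

We write $\mathbb E_\sigma$ for the average over a uniform selector, with the data and the run held fixed. Under this average, the $2^{\ell-1}$ chosen outcomes of a block are independent, and their average law is $\hat\nu_{s,\ell}$. The same holds for the outcomes chosen by $\bar\sigma$.

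Define the evaluator

$$B^{k,\sigma}_s=\mathsf B_{4\epsilon_\ell}(\hat\nu^\sigma_{s,\ell},\cdot),\qquad \ell=\ell_k(s),$$

and let $f^{k,\sigma}_j$ be the test functions of $(B^{k,\sigma},g_k)$.

**Lemma 5 (Half-Sample Domination).** *Fix the run and an active episode $k$. For at least half of the selectors, $B^{k,\sigma}$ supports $g_k$ and $\Phi_{B^{k,\sigma},g_k}\ge\Phi_{B^k,g_k}$.*

*Proof.* The test functions $f_0,\dots,f_J$ of $(B^k,g_k)$ do not depend on $\sigma$. Note that $2^{\ell-1}\epsilon_\ell^2=18L$. By Lemma 8, all but a fraction $4N(J+1)e^{-L}\le1/2$ of the selectors satisfy

$$\mathsf d_{f_j}(\hat\nu^\sigma_{s,\ell},\hat\nu_{s,\ell})\le\epsilon_\ell\qquad\text{for all }s,j,\text{ with }\ell=\ell_k(s).$$

For these selectors, Lemmas 7 and 9 give

$$B^k_s(f_j)\le\min\{1,\psi_{3\epsilon_\ell}(\hat\nu_{s,\ell},f_j)\}\le\min\{1,\psi_{4\epsilon_\ell}(\hat\nu^\sigma_{s,\ell},f_j)\}\le B^{k,\sigma}_s(f_j).$$

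By Lemma 1, passing from $B^k$ to $B^{k,\sigma}$ does not decrease the potential or the left side of (2), and does not increase the right side of (2). Finally, $B^k$ supports $g_k$ by step 2 of the algorithm. ∎

#### B.2.2 Total Estimation Error

For $0\le j\le J$, define

$$\kappa_{j,k}(s)=2^\ell\,\mathbb E_\sigma\Big[\mathsf d_{f^{k,\sigma}_j}(\hat\nu^\sigma_{s,\ell},\nu_s)^2\Big],\qquad\ell=\ell_k(s).$$

**Lemma 6 (Total Error).** *For every $0\le j\le J$,*

$$\mathbb E\sum_{s\in\mathcal S}\sum_{\ell=0}^\Lambda\ \max_{k:\,\ell_k(s)=\ell}\kappa_{j,k}(s)=O(N\Lambda L).$$

*Proof.* The terms with $\ell=0$ contribute at most $N$. For $\ell\ge1$ and $f=f^{k,\sigma}_j$, the triangle inequality gives

$$\mathsf d_f(\hat\nu^\sigma_{s,\ell},\nu_s)^2\le3\,\mathsf d_f(\hat\nu^\sigma_{s,\ell},\hat\nu_{s,\ell})^2+3\,\mathsf d_f(\hat\nu^{\bar\sigma}_{s,\ell},\hat\nu_{s,\ell})^2+3\,\mathsf d_f(\hat\nu^{\bar\sigma}_{s,\ell},\nu_s)^2.\tag{5}$$

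We treat $j\ge1$. For $j=0$ the function $f$ is deterministic and the same bounds apply.

*The first two terms.* Fix the data, the run, $k$ and $s$, and freeze $\sigma$ outside the block $(s,\ell)$. In the system (1) for $(B^{k,\sigma},g_k)$, only the equation for type $s$ depends on the rest of $\sigma$. Its right side takes values in $\{0,1/J,\dots,1\}$. By Lemma 10, $f$ therefore belongs to a set of at most $J+1$ functions that does not depend on $\sigma$ inside the block.

Let $\mathsf d$ be either of the first two distances in (5). Summing the moment bound of Lemma 8 over this set gives

$$\mathbb E_\sigma\exp(2^\ell\mathsf d^2/72)\le5(J+1)\le e^L.$$

By Jensen's inequality, $2^\ell\,\mathbb E_\sigma\mathsf d^2\le72L$. This holds for every run and every $k$, so these terms contribute $O(N\Lambda L)$.

*The third term.* A *profile* is a sequence $P=(\lambda_k,C_k)_{k\le K}$, where the vectors $\lambda_k\in\{0,\dots,\Lambda\}^{\mathcal S}$ are nondecreasing in $k$ and the sets $C_k\subseteq\mathcal S$ are nonincreasing. The run has the profile $\lambda_k=\ell_k$, $C_k=\{s:g_k(s)\ge j\}$. A profile is determined by the first time each coordinate is at least each value in $[\Lambda]$, and the first time each type is outside the set. So there are at most $(K+1)^{N(\Lambda+1)}$ profiles.

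Fix a selector $\sigma$ and a deterministic profile $P$. Let $f_{P,k}$ be the test function at threshold $j$ obtained from (1), using the half-sample evaluator with block counts $\lambda_k$ and the indicator of $C_k$. It depends only on the outcomes chosen by $\sigma$. For the profile of the run, it equals $f^{k,\sigma}_j$. Put

$$Z(\sigma,P)=\sum_{s\in\mathcal S}\sum_{\ell=1}^\Lambda\ \max_{k:\,\lambda_k(s)=\ell}\frac{2^\ell}{72}\,\mathsf d_{f_{P,k}}(\hat\nu^{\bar\sigma}_{s,\ell},\nu_s)^2.$$

Condition on all outcomes chosen by $\sigma$. The functions $f_{P,k}$ are then fixed. The $N\Lambda$ summands are independent, because they use disjoint sets of the remaining outcomes. By Lemma 8, the exponential of each summand has mean at most $5K$. Hence $\mathbb Ee^{Z(\sigma,P)}\le(5K)^{N\Lambda}$, and

$$\mathbb E\max_PZ(\sigma,P)\le\log\sum_P\mathbb Ee^{Z(\sigma,P)}\le N\Lambda\log(5K)+N(\Lambda+1)\log(K+1)\le3N\Lambda L.$$

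A maximum of averages over $\sigma$ is at most the average of the maxima. The third term of (5) thus contributes at most $216\,\mathbb E_\sigma\mathbb E\max_PZ(\sigma,P)=O(N\Lambda L)$. ∎

#### B.2.3 Combining the Bounds

*Proof of Theorem 3.* If $K\le NL^2$, the algorithm gives up at once, and its regret is at most $K\le L\sqrt{NK}$. Assume from now on that $K>NL^2$.

By Lemmas 9 and 7, for every test function $f$ and $\ell=\ell_k(s)$,

$$B^{k,\sigma}_s(f)\le\psi_{12\epsilon_\ell}(\hat\nu^\sigma_{s,\ell},f)\le\psi_{12\epsilon_\ell+\mathsf d_f(\hat\nu^\sigma_{s,\ell},\nu_s)}(\nu_s,f).$$

So the pair $(B^{k,\sigma},g_k)$ satisfies (3) with

$$e^{k,\sigma}_j(s)=12\epsilon_\ell+\mathsf d_{f^{k,\sigma}_j}(\hat\nu^\sigma_{s,\ell},\nu_s).$$

These numbers are determined by $\sigma$, the true laws and the history before episode $k$. Moreover,

$$\mathbb E_\sigma\,e^{k,\sigma}_j(s)^2=O\big(2^{-\ell}(L+\kappa_{j,k}(s))\big).\tag{6}$$

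Condition on the history before an active episode $k$ and on $x_k$. Let $\gamma^{k,\sigma}$ be the quantity $\gamma$ of Theorem 1 for the policy $\pi_k$ and these errors, and put $\Gamma_k=\mathbb E_\sigma\gamma^{k,\sigma}$. The selectors of Lemma 5 make up at least half of all selectors, so one of them has $\gamma^{k,\sigma}\le2\Gamma_k$. Applying Theorem 1 with that selector gives

$$\Phi_{B^k,g_k}(x_k,0)-v^{\pi_k}(x_k)\le5\sqrt{2\Gamma_k}+16\Gamma_k+\frac{4H}J+2p_k,\tag{7}$$

where $p_k$ is the conditional probability of an early stop. Set $\Gamma_k=p_k=0$ in inactive episodes.

Let $n_k(s)$ be the number of activations of type $s$ in episode $k$. An episode ends as soon as a block is completed, so

$$\sum_{k:\,\ell_k(s)=\ell}n_k(s)\le2^{\ell+1}.$$

Together with (6) and Lemma 6, this gives, for each $0\le j\le J$,

$$\mathbb E\sum_k\sum_sn_k(s)\,\mathbb E_\sigma e^{k,\sigma}_j(s)^2=O(N\Lambda L).$$

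The policy $\pi_k$ does not depend on $\sigma$. By the tower rule, $\mathbb E\sum_k\Gamma_k$ is therefore the left side for $j=0$ plus its average over $j\in[J]$. Hence $\mathbb E\sum_k\Gamma_k=O(NL^2)$. Each early stop in an active episode completes a block, so $\mathbb E\sum_kp_k\le N\Lambda$.

The algorithm gives up only after at least $2^\Lambda$ activations. By admissibility and Markov's inequality, this has probability at most $KH/2^\Lambda\le1/(2K)$. An inactive episode has regret at most $1$. In an active episode, $v^\star(x_k)-\Phi_{B^k,g_k}(x_k,0)$ is at most $1$, and it is nonpositive on the event of Lemma 4. These two sources together add at most $1$ to the regret.

Summing (7), and using the Cauchy–Schwarz inequality and $4KH/J\le2$, we obtain

$$\mathrm{Reg}_K=O\big(L\sqrt{NK}+NL^2\big).$$

Since $NL^2\le L\sqrt{NK}\le K$, this is the claimed bound. The discounted bound follows from Section 4.1.

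It remains to bound the running time. Iterating (1) from the all-ones vector gives a nonincreasing sequence on the grid $\{0,1/J,\dots,1\}^{\mathcal S}$ that stays above every solution. It reaches the greatest solution within $NJ+1$ iterations, each of which reads the stored outcomes once. Condition (2) is checked at most $K+NJ$ times in the whole run, and each check solves $J$ systems. Finally, $J\le4K^2H$. ∎

## C Auxiliary Lemmas

For a test function $f$, let $\mathsf d_f(\mu,\mu')$ be the least $\epsilon\ge0$ such that

$$|\mathrm{sd}_\mu(f)-\mathrm{sd}_{\mu'}(f)|\le\epsilon,\qquad|\mu f-\mu'f|\le\epsilon\min\{\mathrm{sd}_\mu(f),\mathrm{sd}_{\mu'}(f)\}+\epsilon^2.$$

This quantity is symmetric and at most $1$. Also put $\psi_\epsilon(\mu,f)=\mu f+\epsilon\,\mathrm{sd}_\mu(f)+\epsilon^2$, which is increasing in $\epsilon\ge0$.

**Lemma 7 (Properties of the Distance).** *The distance $\mathsf d_f$ satisfies the triangle inequality. If $\mathsf d_f(\mu,\mu')\le\epsilon'$, then $\psi_\epsilon(\mu,f)\le\psi_{\epsilon+\epsilon'}(\mu',f)$ for all $\epsilon\ge0$.*

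*Proof.* Let $\epsilon=\mathsf d_f(\mu,\mu')$ and $\epsilon'=\mathsf d_f(\mu',\mu'')$. The standard deviations under $\mu$ and $\mu''$ differ by at most $\epsilon+\epsilon'$. Also,

$$|\mu f-\mu''f|\le\epsilon\,\mathrm{sd}_\mu(f)+\epsilon^2+\epsilon'(\mathrm{sd}_\mu(f)+\epsilon)+\epsilon'^2\le(\epsilon+\epsilon')\,\mathrm{sd}_\mu(f)+(\epsilon+\epsilon')^2.$$

By symmetry the same bound holds with $\mathrm{sd}_{\mu''}(f)$, which proves the triangle inequality. For the second claim, substitute $\mu f\le\psi_{\epsilon'}(\mu',f)$ and $\mathrm{sd}_\mu(f)\le\mathrm{sd}_{\mu'}(f)+\epsilon'$ into the definition of $\psi_\epsilon(\mu,f)$. ∎

**Lemma 8 (Concentration).** *Let $\hat\mu$ be the empirical law of $r$ independent outcomes whose laws average to $\mu$. For a fixed test function $f$ and $t>0$,*

$$\mathbb P\big(r\,\mathsf d_f(\hat\mu,\mu)^2>18t\big)\le4e^{-t},\qquad\mathbb E\exp\big(r\,\mathsf d_f(\hat\mu,\mu)^2/36\big)\le5.$$

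*Proof.* Write $\varsigma=\mathrm{sd}_\mu(f)$, $\hat\varsigma=\mathrm{sd}_{\hat\mu}(f)$, $a=\sqrt{2t/r}$ and $h=(f-\mu f)^2$. Both $f$ and $h$ take values in $[0,1]$. For each of them, the variances at the $r$ outcomes sum to at most $r\varsigma^2$. By Bernstein's inequality, with probability at least $1-4e^{-t}$,

$$|\hat\mu f-\mu f|\le a\varsigma+a^2/3,\qquad|\hat\mu h-\varsigma^2|\le a\varsigma+a^2/3.$$

We have $\hat\varsigma^2=\hat\mu h-(\hat\mu f-\mu f)^2$ and $|\hat\mu f-\mu f|\le1$. Hence $|\hat\varsigma^2-\varsigma^2|\le2a\varsigma+2a^2/3$. On the other hand, with $\delta=|\hat\varsigma-\varsigma|$,

$$|\hat\varsigma^2-\varsigma^2|\ge\delta\max\{\varsigma,\delta\}\ge\tfrac23\delta\varsigma+\tfrac13\delta^2.$$

This forces $\delta\le3a$. Then $|\hat\mu f-\mu f|\le a(\min\{\varsigma,\hat\varsigma\}+3a)+a^2/3$, so $\mathsf d_f(\hat\mu,\mu)\le3a$. This proves the tail bound. Integrating it bounds the exponential moment by $1+\int_0^\infty2e^{-t/2}\,dt=5$. ∎

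**Lemma 9 (The Optimistic Estimate).** *Let $\mu$ have finite support and let $\epsilon^2\ge1/J$. Then $\mathsf B_\epsilon(\mu,\cdot)$ is monotone on test functions, and*

$$\min\{1,\psi_\epsilon(\mu,f)\}\le\mathsf B_\epsilon(\mu,f)\le\min\{1,\psi_{3\epsilon}(\mu,f)\}.$$

*Proof.* Before rounding and truncation, the derivative with respect to $f(\omega)$ is

$$\mu(\omega)\Big(1+\frac{2\epsilon\,(f(\omega)-\mu f)}{\sqrt{\mathrm{sd}_\mu(f)^2+4\epsilon^2}}\Big)\ge0.$$

Rounding and truncation preserve monotonicity. The bonus $2\epsilon\sqrt{\mathrm{sd}_\mu(f)^2+4\epsilon^2}$ lies between $\epsilon\,\mathrm{sd}_\mu(f)+2\epsilon^2$ and $2\epsilon\,\mathrm{sd}_\mu(f)+4\epsilon^2$. Rounding adds at most $1/J\le\epsilon^2$. ∎

The condition $\epsilon^2\ge1/J$ holds for every radius used above, since $\ell\le\Lambda$.

**Lemma 10 (Pinning One Coordinate).** *Let $T$ be a monotone map of $[0,1]^{\mathcal S}$ into itself, with greatest fixed point $u$. Let $T^\theta$ be obtained by replacing coordinate $s$ of $T$ with the constant $\theta$. For $\theta=u(s)$, the greatest fixed point of $T^\theta$ is $u$.*

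*Proof.* Let $u'$ be the greatest fixed point of $T^\theta$. Since $u$ is a fixed point of $T^\theta$, we have $u'\ge u$. Then $T(u')(s)\ge T(u)(s)=\theta=u'(s)$, and $T(u')$ agrees with $u'$ in the other coordinates. So $u'\le T(u')$, and Tarski's theorem gives $u'\le u$. ∎
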